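# ECHO: The Sensing Threshold for Route Certificates under Drifting Costs

Claude

*Autonomous unpublished manuscript*

*Random revisits, route entropy, and how staleness averages out*

## Abstract

A robot can measure one edge of its map per round, and every edge cost drifts. *How accurately can it certify its routes, given the best possible sensing rule and the best possible certificate?* For age-widened intervals, CERT showed that a route of $L$ edges has a gap of order $L^2$ times the drift per round, plus a noise floor. We show that neither term is fundamental. With randomized revisits the optimal exponent is $3/2$, and the floor disappears.

We then determine the optimal gap for *every directed graph, every family of routes, all drift rates and every noise level*, up to factors polylogarithmic in the number of edges. Here the certificate must cover all routes at once, or equivalently survive any set of blocked edges. The answer is an explicit packing quantity. A schedule that never consults its own measurements attains it, and no adaptive policy does better. On acyclic graphs, pairs of routes determine the quantity and the planner runs in polynomial time. On those graphs it is also the threshold for the ordinary shortest-route certificate under open-loop sensing. We prove that this last statement fails for closed-loop sensing.

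## 1 Introduction

CERT [1] maintains bounds $\mathrm{LB}\le\mathrm{OPT}\le\mathrm{UB}$ on the best route while edge costs drift, and asks what sensing rate keeps the bounds close. Its threshold theorem, T2′, gives a gap of $2Lq+\rho L(L-1)$ on a stable route of $L$ edges. Here $q$ is a noise quantile and $\rho$ is the drift per round. Its theorem T4 lets noise cancel along one route, and T5 shows that choosing among many routes can undo the cancellation.

T2′ concerns one certificate, which puts an interval around the latest reading of each edge. Its upper bound assumes a stable optimistic path, and its lower bound uses a single cut. An operator who fails the test therefore cannot tell whether the sensor is too slow or the certificate too wasteful.

We study the problem with no restriction on how the certificate is built, and reach three findings.

(i) *Staleness averages out.* All edges may drift in the same direction, so their errors need not cancel. But coherent drift can be measured by revisiting a few random edges. Doing this at every time scale leaves an error that adds in quadrature.

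(ii) *Route entropy sets the threshold.* The difficulty of a network is governed by how many routes it contains that differ substantially from one another.

(iii) *Two routes suffice in an acyclic network.* Up to logarithms, the whole effect of exponentially many routes is present in the union of two of them.

**Contributions.** (1) ECHO, a randomized sensing schedule and estimator (Section 3). (2) Theorem E1, matching upper and lower bounds for every graph and route family, with the lower bound holding against all adaptive randomized policies. (3) Theorem E2, a two-route formula and a polynomial-time planner for acyclic graphs. (4) Theorem E3, the threshold for CERT's own certificate under open-loop sensing, and a separation from closed-loop sensing. Section 4 summarizes the results and Appendix A proves them.

## 2 Problem Setting and Assumptions

A directed graph $G=(V,E)$ has $m\ge2$ edges. We are given a family $\mathcal F$ of simple paths, called *routes* and identified with their edge sets. It may consist of all paths from a start $s$ to a goal $g$, all paths between all pairs of vertices, or any other collection. Every edge lies on some route.

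In round $t=1,2,\dots$ the policy chooses one edge $e_t$ and observes $c_{e_t}(t)+\eta_{e_t,t}$. It may use earlier observations and private randomness. It is *open-loop* if its choices of edges use only the private randomness.

**A1 (bounded drift).** The costs $c_e(t)>0$ satisfy $|c_e(t+1)-c_e(t)|\le\rho_e$, with $\rho_e>0$ known. The trajectory is otherwise arbitrary, but it does not react to the sensing. Our $\rho_e$ is drift per round, written $\rho_e\Delta$ in [1].

**A2 (noise).** The $\eta_{e,t}$ are independent of each other and of the policy's randomness. They satisfy $\mathbb E e^{z\eta_{e,t}}\le e^{z^2\sigma^2/2}$ for all real $z$, with $\sigma\ge0$ known.

Write $c_t(P)=\sum_{e\in P}c_e(t)$. At the start of round $t$, before observing, the policy issues a certificate of one of two kinds.

- A *route certificate* of gap $\varepsilon$ is a triple $(\hat P,\mathrm{LB},\mathrm{UB})$ with $\hat P\in\mathcal F$. It is valid if $\mathrm{LB}\le\mathrm{OPT}\le c_t(\hat P)\le\mathrm{UB}\le\mathrm{LB}+\varepsilon$, where $\mathrm{OPT}=\min_{P\in\mathcal F}c_t(P)$. This is CERT's certificate.
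- A *map certificate* of gap $\varepsilon$ is a function $\hat c_t$ on routes. It is valid if $|\hat c_t(P)-c_t(P)|\le\varepsilon/2$ for all $P\in\mathcal F$.

Minimizing $\hat c_t$ turns a map certificate into a route certificate of the same gap, simultaneously for all endpoints and all sets of blocked edges. Conversely, blocking every edge outside $P$ makes a route certificate an estimate of $c_t(P)$. So map certificates are exactly the route certificates that survive replanning.

Fix $0<\alpha\le1/10$. A policy *sustains* gap $\varepsilon$ if there is a $t_0$ such that, for every trajectory and noise law satisfying A1–A2 and every $t\ge t_0$, its certificate is valid with probability at least $1-\alpha$. Let $\varepsilon^*$ be the infimum of sustainable gaps for map certificates.

Throughout, $\ell=\log_2(2m)$ and $\Lambda=\ln(4m/\alpha)$. Unsubscripted $c,C$ denote positive absolute constants.

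## 3 The ECHO Planner

**Patrol and spot checks.** The planner fixes a probability vector $r$ on the edges. Part of its time goes to a periodic patrol that visits $e$ with frequency about $r_e$. Another part goes to edges drawn independently from $r$.

**Echoes.** For each lag $1,2,4,\dots$, the planner repeatedly draws an edge from $r$, observes it, and observes it again after that lag. The difference is a sample of the drift over that lag. Few short-lag samples are recent enough to be useful, but they have small range. Long-lag samples have large range, but many are available. A telescoping sum over the lags brings old patrol readings up to date.

**From one sum to all routes.** These data estimate any signed sum of current costs. The planner writes each route as a chain of corrections between increasingly fine sets of reference routes. It estimates each correction separately, with an averaging window suited to that correction.

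## 4 Theory

For a positive probability vector $r$, put $x_e=\rho_e/r_e$. This is the drift of $e$ between visits made at frequency $r_e$. For $A\subseteq E$ and $k\ge1$, define

$$\psi_k(A)=\Big(k\sum_{e\in A}x_e^2\Big)^{1/2}+k^{1/3}\Big(\sigma\sum_{e\in A}\sqrt{x_e}\Big)^{2/3}.\tag{1}$$

We call these the *drift term* and the *noise term*. Let $\mathcal F_0=\mathcal F\cup\{\emptyset\}$, and set

$$W(r)=\max_{\mathcal A\subseteq\mathcal F_0,\ |\mathcal A|\ge2}\ \ \min_{P\ne Q\in\mathcal A}\ \psi_{\log_2|\mathcal A|}(P\triangle Q),\qquad \Gamma=\inf_r W(r).\tag{2}$$

**E1 (the threshold on every graph).** For every graph, route family, drift vector and noise level,

$$c\,\ell^{-6}\,\Gamma\ \le\ \varepsilon^*\ \le\ C\Lambda^3\,\Gamma .$$

The upper bound is attained by ECHO, which is open-loop. The lower bound holds for every policy and every way of constructing a map certificate (Theorems A.1 and A.2).

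Now let $G$ be acyclic and let $\mathcal F$ consist of all $s$–$g$ paths. Two routes meet their common vertices in the same order. Between consecutive common vertices they either share an edge or follow internally disjoint branches. We call the union of two such branches a *fork*. Define

$$\Phi(r)=\max_P\psi_1(P)+\max_{P,Q}\sum_{A\text{ fork of }P,Q}\psi_1(A),\qquad \Gamma_2=\inf_r\Phi(r).\tag{3}$$

**E2 (two-route formula).** On acyclic graphs, $c\,\ell^{-7}\Gamma_2\le\varepsilon^*\le C\Lambda^3\Gamma_2$. The frequencies and the certificate attaining the upper bound are computable in polynomial time (Theorem A.3).

**E3 (route certificates).** On acyclic graphs, the best gap that open-loop policies sustain for route certificates lies between $c\,\Gamma_2$ and $C\Lambda^3\Gamma_2$ (Theorem A.4). On some acyclic graphs, closed-loop policies beat $\Gamma_2$ by a polynomial factor (Proposition A.1).

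## 5 Related work

**Certificates under drift.** CERT [1] is the source of the problem and of the question of when errors cancel along routes. Table 1 compares the results. Querying data that move at bounded speed goes back to Kahan [2]; see also [3]. That line uses deterministic uncertainty regions.

| | certificate | graphs | cancellation along routes |
|---|---|---|---|
| CERT T2′ | latest-reading intervals | stable path (upper), cut (lower) | none |
| CERT T4 | upper bound on one route | fixed path | noise |
| CERT T5 | any, from one static reading per edge | layered | shown to fail |
| E1 | any map certificate | all | noise and drift, near-optimally |

*Table 1: Scope of the results. CERT calibrates the noise from data, whereas we assume a known $\sigma$.*

**Multilevel estimation.** Re-observing sampled units to estimate change is classical in survey design [4]. Our telescoping sum is the multilevel Monte Carlo idea of Heinrich and Sindambiwe [5], who showed that it beats deterministic methods for parametric integration. The noiseless one-route case of E1 is a causal, discrete relative of their result. Dynamic trace estimation [6, 7] and its generalization [8] track a functional of a slowly changing object by sampling differences. Those models allow queries to past states, which a physical sensor cannot make. Randomization also gives a square-root gain in distributed counting [9], where each site sees its own data.

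**Sampling for static routes.** Chen et al. [10] and Katz-Samuels et al. [11] study combinatorial pure exploration, the latter through Gaussian widths. Matsypura et al. [12] certify routes from scarce measurements. Costs are static in all three.

**Entropy methods.** Chaining, Sudakov's inequality, and the methods of Fano and Assouad are standard [13, 14]. Estimating the links of a chain separately appears in private query release [15]. Building paths from a polynomial family of fixed subpaths appears in network restoration [16]. To our knowledge, the characterizations (2) and (3) are new, as is the lower bound against adaptive sensing.

## 6 Examples

All edges in this section have the same drift rate $\rho$.

### 6.1 One corridor

For a single route of $L$ edges the two kinds of certificate coincide. Uniform $r$ is optimal by convexity and symmetry, so up to logarithms

$$\varepsilon^*\asymp\rho L^{3/2}+L(\sigma^2\rho)^{1/3}.$$

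If $\rho$ is measured per unit time instead, the necessary and sufficient sensing rate is $\rho L^{3/2}/\varepsilon+\sigma^2\rho L^3/\varepsilon^3$, again up to logarithms. Every positive gap is sustainable at a finite rate.

Randomization is essential. Take $\sigma=0$ and run a deterministic policy on large constant costs. The edges have distinct positive ages. They might all have risen, or all have fallen, at full speed since their last readings. This argument, taken from T2′, forces a gap of at least $\rho L(L+1)$.

### 6.2 Repeated choices

Place $b$ stages in series, each consisting of $w\ge2$ parallel corridors of $L/b$ edges. Uniform $r$ minimizes (3), and two routes have at most $b$ forks. Up to logarithms,

$$\varepsilon^*\asymp\rho\,w\sqrt b\,L^{3/2}+L(\sigma^2\rho\,wb)^{1/3}.$$

The drift term moves from order $L^{3/2}$ to order $L^2$ as the number of decisions grows from $1$ to $L$.

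## 7 Limitations and Conclusion

The upper and lower bounds differ by logarithmic factors that we have not optimized, and we make no claim about performance on small maps. ECHO needs a known noise scale and a world that does not react to its random choices. The threshold is a worst case over cost trajectories. On general graphs the estimator may take exponential time.

One case is not settled. For route certificates with no blocked edges and closed-loop sensing, E1 gives an upper bound on every graph and is tight on a corridor. Proposition A.1 shows that it is not always tight. We do not know the general threshold there.

For certificates that must survive replanning, (2) gives the threshold on every graph, and adapting the sensing to the measurements gains at most a polylogarithmic factor.

## A Theory companion: statements and proofs

### A.1 Preliminaries

For $v\in\mathbb R^E$ write $v(P)=\sum_{e\in P}v_e$. The function $\psi_k$ is monotone and subadditive in its set argument, so $\psi_k(P\triangle Q)$ obeys the triangle inequality. For $k'\ge k$ we have $\psi_k\le\psi_{k'}\le\sqrt{k'/k}\,\psi_k$.

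Multiplying $x$ by $a\ge1$ multiplies $\psi_k$ by at most $a$. Hence averaging $r$ with the uniform vector at most doubles $W$ and $\Phi$. In the upper bounds we therefore assume $r_e\ge1/(2m)$.

Besides the inequalities of Fano and Pinsker, we use the following published facts.

**F1 (Bernstein [13, Theorem 2.10]).** Let $Z_i$ be independent, with $\sum_i\mathbb E|Z_i|^p\le\frac12p!\,\nu z^{p-2}$ for all integers $p\ge2$. Then $|\sum_i(Z_i-\mathbb EZ_i)|\le\sqrt{2\nu\kappa}+z\kappa$ with probability at least $1-2e^{-\kappa}$.

**F2 (Sudakov and contraction [13]).** Let $g\in\mathbb R^m$ be standard Gaussian and let $\xi$ be a vector of independent fair signs. If a finite set $\mathcal T\subset\mathbb R^m$ has pairwise Euclidean distances at least $\delta$, then

$$c\,\delta\sqrt{\log|\mathcal T|}\ \le\ \mathbb E\max_{v\in\mathcal T}|\langle g,v\rangle|\ \le\ \mathbb E\|g\|_\infty\cdot\mathbb E\max_{v\in\mathcal T}|\langle\xi,v\rangle|.$$

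Also $\mathbb E\|g\|_\infty\le C\sqrt\ell$.

**F3 (Khinchin–Kahane [17]).** For any seminorm, $\mathbb E\|\xi\|^2\le2(\mathbb E\|\xi\|)^2$.

**F4 (Varshamov–Gilbert [14, Lemma 2.9]).** The cube $\{0,1\}^b$ contains at least $\max(2,2^{b/8})$ words at pairwise Hamming distance at least $b/8$. For $b<8$, take two opposite words.

### A.2 Achievability (E1, upper bound)

**The schedule.** Let $T_e=2^{J_e}$ satisfy $1/r_e\le T_e<2/r_e$, and let $J=\max_eJ_e\le\log_2(4m)$. Since $\sum_e1/T_e\le1$, Kraft's inequality gives pairwise disjoint residue classes, one modulo $T_e$ for each $e$.

Group the rounds into frames of $K=2J+2$ rounds. Frame $u$ contains:

1. one *patrol* round, observing the edge whose residue class contains $u$, if there is one;
2. one *spot check*, observing a fresh draw $E_u\sim r$, with result $Y_u$;
3. for each $0\le j<J$, one observation $Y_{j,u}$ of a fresh draw $E_{j,u}\sim r$, and one *echo* $Y'_{j,u}$ of the earlier draw $E_{j,u-2^j}$.

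Fix a large round $t$, and let $n$ be the last frame completed before it. Let $b_e$ be the last patrol reading of $e$ up to frame $n$. Put $\bar\sigma=\sigma\sqrt{2\Lambda}$, and let $\mathcal G$ be the event that every $b_e$ has noise at most $\bar\sigma$ in absolute value. Then $\mathbb P(\mathcal G^c)\le2me^{-\Lambda}=\alpha/2$.

**Lemma A.1 (one signed sum).** *Let $v\in\{0,\pm1\}^E$ have support $A$, and let $k\ge1$. For all sufficiently large $t$ there is an estimate $\hat\mu$, computed from these observations, with*

$$\mathbb P\big(\mathcal G\text{ and }|\hat\mu-\langle v,c(t)\rangle|>C\Lambda^2\psi_k(A)\big)\le4e^{-4k\Lambda}.$$

*Proof.* Put $\kappa=4k\Lambda$, $d_e=K\rho_e$ and $X_e=d_e/r_e=Kx_e$. Define

$$U=\Big(\sum_{e\in A}X_e^2\Big)^{1/2},\qquad H=\kappa^{1/3}\Big(\bar\sigma\sum_{e\in A}\sqrt{X_e}\Big)^{2/3},\qquad \beta_e=\bar\sigma\sqrt{\kappa X_e/H}.$$

The number $\beta_e$ is the bias we allow on edge $e$. Direct substitution gives

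$$\sum_{e\in A}\beta_e=H,\qquad \frac{\bar\sigma^2X_e}{\beta_e}=\frac{\beta_eH}{\kappa},\qquad \frac{\bar\sigma X_e}{\beta_e}=\sqrt{\frac{X_eH}{\kappa}}.\tag{4}$$

If $\sigma=0$, set $\beta_e=0$ and omit all noise terms below. Let $A_2=\{e\in A:\beta_e<X_e\le U/\sqrt\kappa\}$ and $A_1=A\setminus A_2$. We estimate each $c_e(t)$ and let $\hat\mu$ be the $v$-weighted sum of the estimates.

*Step 1: edges of $A_1$.* Average the last $n_e=\max(1,\lceil\beta_e/X_e\rceil)$ patrol readings. The bias is at most $(n_eT_e+1)d_e\le3n_eX_e\le3(X_e+\beta_e)$.

Every $e\in A_1$ has $X_e\le\beta_e$ or $X_e\le\sqrt\kappa X_e^2/U$. So $\sum_{A_1}X_e\le H+\sqrt\kappa U$, and the total bias is at most $6H+3\sqrt\kappa U$.

By (4), the total noise is sub-Gaussian with variance proxy $\sum\sigma^2/n_e\le H^2/\kappa$. Its absolute value exceeds $\sqrt2H$ with probability at most $2e^{-\kappa}$.

*Step 2: the estimator on $A_2$.* Let $f_e(u)$ be the cost of $e$ in the last round of frame $u$. Let $I_j=\{n-2^j+1,\dots,n\}$, and let $a_{e,j}$ be the average of $f_e$ over $I_j$. Then

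$$a_{e,j}-a_{e,j+1}=2^{-j-1}\sum_{u\in I_j}\big(f_e(u)-f_e(u-2^j)\big).\tag{5}$$

Let $i_e$ be the least $i\ge0$ with $2^id_e\ge\beta_e$. Since $T_ed_e\ge X_e>\beta_e$, we have $i_e\le J_e$. Estimate $c_e(t)$ by

$$b_e+\sum_{u\in I_{J_e}}\frac{\mathbf 1[E_u=e]\,(Y_u-b_e)}{r_eT_e}+\sum_{j=i_e}^{J_e-1}\sum_{u\in I_j}\frac{\mathbf 1[E_{j,u-2^j}=e]\,(Y'_{j,u}-Y_{j,u-2^j})}{r_e2^{j+1}}.\tag{6}$$

Condition on the patrol readings, and suppose $\mathcal G$ holds. A reading of $e$ in frame $u$ has mean within $d_e$ of $f_e(u)$. So the first two terms of (6) together have mean within $d_e$ of $a_{e,J_e}$, and the level-$j$ sum has mean within $d_e$ of (5).

The levels telescope to $a_{e,i_e}$, and $|a_{e,i_e}-c_e(t)|\le2^{i_e}d_e\le2\beta_e+d_e$. Since $\sum_Ad_e=\sum_Ar_eX_e\le U$, the total bias on $A_2$ is at most $2H+(J+2)U$.

*Step 3: fluctuation on $A_2$.* The $v$-weighted sum of (6) is a constant plus a sum of independent variables $Z$, one for each random draw. Count the spot checks as level $J_e$ for edge $e$. At each level $j\in[i_e,J_e]$, exactly $2^j$ draws can contribute to $e$, and each selects $e$ with probability $r_e$.

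When a draw selects $e$, drift contributes at most $X_e$ to $|Z|$. The noise contributes at most $(\bar\sigma+|\eta|+|\eta'|)/(r_e2^j)$, where $\eta,\eta'$ are the noises in the rounds belonging to that draw. Put $z_{e,j}=X_e+\bar\sigma/(r_e2^j)$. Sub-Gaussian moment bounds give

$$\sum\mathbb E|Z|^p\le p!\,C^p\sum_{e\in A_2}\sum_{j=i_e}^{J_e}r_e2^jz_{e,j}^p\qquad(p\ge2).$$

We have $r_eT_e<2$ and $1/(r_e2^{i_e})\le X_e/\beta_e$. Summing geometric series and using (4),

$$\sum_{e,j}r_e2^jz_{e,j}^2\le8U^2+\frac{4H^2}{\kappa},\qquad z_{e,j}\le X_e+\sqrt{\frac{X_eH}{\kappa}}\le\frac{2U}{\sqrt\kappa}+\frac H\kappa.$$

By F1, the fluctuation is at most $C(\sqrt\kappa U+H)$ with probability at least $1-2e^{-\kappa}$.

Altogether the error is at most $C((\sqrt\kappa+J)U+H)$. Since $J,K\le C\Lambda$, this is at most $C\Lambda^2\psi_k(A)$. ∎

**Theorem A.1 (E1, upper bound).** *ECHO sustains a map certificate of gap $C\Lambda^3W(r)$. In particular, $\varepsilon^*\le C\Lambda^3\Gamma$.*

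*Proof.* Write $W=W(r)$, $k_i=2^i$ and $I=\lceil\log_2m\rceil$. For $0\le i<I$, let $\mathcal N_i\subseteq\mathcal F_0$ be a maximal set containing $\emptyset$ whose distinct members satisfy $\psi_{k_i}(P\triangle Q)>W$. By (2), $|\mathcal N_i|<2^{k_i}$. In particular $\mathcal N_0=\{\emptyset\}$.

By maximality, each $P$ has some $\pi_iP\in\mathcal N_i$ with $\psi_{k_i}(P\triangle\pi_iP)\le W$. Put $\mathcal N_I=\mathcal F_0$ and $\pi_IP=P$, noting that $|\mathcal N_I|\le2^{k_I}$. Then

$$\mathbf 1_P=\sum_{i=1}^I(\mathbf 1_{\pi_iP}-\mathbf 1_{\pi_{i-1}P}).$$

As $P$ varies, the $i$th summand takes at most $4^{k_i}$ values. The support of each has $\psi_{k_i}\le(1+\sqrt2)W$. Estimate each by Lemma A.1 with $k=k_i$, and let $\hat c_t(P)$ be the sum of its $I$ estimates.

All these estimates meet their bounds except with probability $\alpha/2+\sum_i4^{k_i}\cdot4e^{-4k_i\Lambda}\le\alpha$. In that case every route has error at most $CI\Lambda^2W$. ∎

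**Remark A.1 (all rounds at once).** The schedule does not depend on $\alpha$, and the averaging windows grow only polylogarithmically in $1/\alpha$. Use level $\alpha/(2t^2)$ in round $t$. Then, with probability at least $1-\alpha$, the certificates of gap $C\ln^3(mt/\alpha)\,\Gamma$ are valid simultaneously in all rounds after a finite warm-up.

### A.3 Impossibility (E1, lower bound)

Fix any policy sustaining a map certificate of gap $\varepsilon>0$, and fix a round $T\ge t_0$. Take the noise to be $\mathcal N(0,\sigma^2)$. The guarantee also holds for a random trajectory drawn in advance. Below, $c_0$ is a constant large enough to keep all costs positive, and $\hat c_T(\emptyset)=0$.

For $S\subseteq E$, define

$$D_S(\mathcal A)=\min_{P\ne Q\in\mathcal A}|(P\triangle Q)\cap S|,\qquad q_p(S)=\max_{\mathcal A\subseteq\mathcal F_0,\ |\mathcal A|\ge2}D_S(\mathcal A)^p\log_2|\mathcal A|.$$

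We show that every edge set has a large subset on which $q_1$ and $q_2$ are small. Repeatedly removing such subsets will produce frequencies $r$ with small $W(r)$.

In the next two lemmas, $S$ is a set of $M\ge1$ edges, each with $\rho_e\ge\rho>0$. Edges outside $S$ have constant cost $c_0$.

**Lemma A.2 (drift).** *Some $S'\subseteq S$ with $|S'|\ge3M/4$ satisfies $\rho M\sqrt{q_1(S')}\le C\sqrt\ell\,\varepsilon$.*

*Proof.* Put $h=M/4$. Draw independent fair signs $\xi_e$, and let $c_e(t)=c_0+\xi_e\rho\,(h-|T-t|)_+$ on $S$. Fewer than $h$ rounds before $T$ are affected by the signs. Let $S'$ be the set of edges of $S$ not observed in those rounds. Then $|S'|\ge3M/4$.

Condition on the policy's randomness, the noise, and the signs that it encounters in those rounds. This fixes $S'$ and $\hat c_T$, and leaves the signs on $S'$ independent and fair. Choose a conditioning under which the certificate is valid with probability at least $0.9$.

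Let $Z=\max_P|\xi(P\cap S')|$. With probability at least $0.8$, the certificate is valid both for the signs on $S'$ and for their negatives. In that case $2\rho hZ\le\varepsilon$.

If $\mathbb EZ>0$, then F3 and the Paley–Zygmund inequality give $\mathbb P(Z>\mathbb EZ/4)\ge9/32>0.2$. The two events therefore intersect, so $\mathbb EZ\le8\varepsilon/(\rho M)$. Finally, F2 applied to the vectors $\mathbf 1_{P\cap S'}$ gives $\sqrt{q_1(S')}\le C\sqrt\ell\,\mathbb EZ$. ∎

The noise term needs a different argument. Its hard instances move many edges coherently, so an adaptive policy might locate the moving edges and concentrate on them. We prevent this by superposing many hard instances that cover $S$ evenly. A valid certificate must solve all of them, while each observation informs only a few.

**Lemma A.3 (noise).** *Some $S'\subseteq S$ with $|S'|\ge3M/4$ satisfies $\sigma^2\rho M\,q_2(S')\le C\ell^3\varepsilon^3$.*

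*Proof.* Let $q$ be the minimum of $q_2(S')$ over subsets $S'\subseteq S$ of size at least $3M/4$. We may assume $q,\sigma>0$.

*Step 1: one component.* Given such an $S'$, let $\mathcal A$ attain $q_2(S')$. Write $k=\log_2|\mathcal A|$ and $D=D_{S'}(\mathcal A)\ge1$. Measure distance by $|(P\triangle Q)\cap S'|$.

A maximal subset of $\mathcal A$ with pairwise distances above $2D$ has at most $2^{k/4}$ members, because $\mathcal A$ maximizes $kD^2$. The balls of radius $2D$ around these members cover $\mathcal A$. Hence some $P_0$ is within distance $2D$ of all members of a set $\mathcal B\subseteq\mathcal A$ with

$$|\mathcal B|\ge2,\qquad\log_2|\mathcal B|\ge\tfrac34k\ge\frac{3q}{4D^2}.$$

A *component* on $S'$ is the random vector $(\mathbf 1_P-\mathbf 1_{P_0})\mathbf 1_{S'}$, with $P$ uniform in $\mathcal B$. Its *load* on an edge is the probability that it is nonzero there. Its total load lies between $1/2$ and $2D$.

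*Step 2: many components.* Start with no components. While at least $3M/4$ edges of $S$ have accumulated load below $1$, add an independent component on the set of those edges. No load ever exceeds $2$, so the process stops.

At that point more than $M/4$ edges have load at least $1$. The parameters $D_i$ of the components therefore satisfy $\sum_iD_i\ge M/8$. They fall into at most $\ell$ dyadic ranges. Keep only the components in a range $[D,2D)$ that contributes at least $M/(8\ell)$ to this sum. There are at least $M/(16\ell D)$ of them.

Call the retained components $v_i$, and put $k_i=\log_2|\mathcal B_i|$. Each $k_i$ is at least $3q/(16D^2)$, so

$$\sum_ik_i\ge\frac{cMq}{\ell D^3}.\tag{7}$$

Let $N_e=\sum_i|v_i(e)|$ and $N^*=\max_eN_e$. Each $N_e$ is a sum of independent Bernoulli variables with total mean at most $2$. Hence $\mathbb E2^{N^*}\le m\exp(2)$. With $y=\ell+8$, this gives $\mathbb EN^*\le y$ and $\mathbb P(N^*>y)\le1/40$.

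*Step 3: the trajectory.* Let $\theta_e$ be $\sum_iv_i(e)$ clipped to $[-y,y]$. Put $\beta=3\varepsilon/D$ and $h=\beta y/\rho$, and define

$$c_e(t)=c_0+\beta\theta_e\,(1-|T-t|/h)_+ .$$

This satisfies A1. Let $\mathcal Y$ consist of the policy's randomness and its observations before round $T$.

*Step 4: the certificate reveals each component.* With probability at least $7/8$, the certificate is valid and no clipping occurs. Given the other components $v_{-i}$, it then determines $\beta v_i(R)$ to within $\varepsilon/2$ for every $R\in\mathcal F_0$.

At most one value of $v_i$ is consistent with these estimates. Indeed, suppose the values $v,v'$ arising from distinct $P,Q\in\mathcal B_i$ both were. Then

$$3\varepsilon\le\beta D_i\le\beta\big[(v-v')(P)-(v-v')(Q)\big]\le2\varepsilon,$$

a contradiction. So $v_i$ can be recovered from $(\mathcal Y,v_{-i})$ with error probability at most $1/8$. Since $k_i\ge1$, Fano's inequality gives, in nats,

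$$I(v_i;\mathcal Y\mid v_{-i})\ge\tfrac78k_i\ln2-0.38\ge k_i/5.\tag{8}$$

*Step 5: the information budget.* The mutual information in (8) is at most the expected Kullback–Leibler divergence of the law of $\mathcal Y$ given all components from its law with $v_i$ replaced by zero.

Clipping is 1-Lipschitz, so the replacement changes $\theta_e$ by at most $|v_i(e)|$. The chain rule for divergence, which permits adaptive choices of $e_t$, gives

$$I(v_i;\mathcal Y\mid v_{-i})\le\frac{\beta^2}{2\sigma^2}\,\mathbb E\sum_{T-h<t<T}|v_i(e_t)|.$$

The expectation is under the same joint law for every $i$. Summing over $i$,

$$\sum_iI(v_i;\mathcal Y\mid v_{-i})\le\frac{\beta^2h\,\mathbb EN^*}{2\sigma^2}\le\frac{27\,\varepsilon^3y^2}{2\sigma^2\rho D^3}.$$

Together with (7) and (8), this gives $\sigma^2\rho Mq\le C\ell^3\varepsilon^3$. ∎

For any vector $x\ge0$, let $W[x]$ denote the maximum in (2) computed with that $x$ in (1). It is monotone in $x$.

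**Lemma A.4 (combining pieces).** *If $x^1,\dots,x^N$ have disjoint supports and each $W[x^i]\le\omega$, then $W[\sum_ix^i]\le2N^{3/2}\omega$.*

*Proof.* Take $\mathcal A\subseteq\mathcal F_0$ with $k=\log_2|\mathcal A|\ge1$, and put $k'=\max(1,k/N)$. Let $\psi^i$ denote (1) for $x^i$.

For each $i$, choose a maximal subset of $\mathcal A$ whose pairwise $\psi^i_{k'}$-distances exceed $\omega$. It has fewer than $2^{k'}$ members, and so exactly one if $k'=1$. In either case it has fewer than $2^{k/N}$.

Assign to each $P\in\mathcal A$ a member within distance $\omega$ from each of these $N$ subsets. There are fewer than $2^k$ possible assignments, so two distinct $P,Q$ receive the same one. For this pair,

$$\psi_k(P\triangle Q)\le\sum_i\sqrt{k/k'}\;\psi^i_{k'}(P\triangle Q)\le2N^{3/2}\omega.\qquad∎$$

**Theorem A.2 (E1, lower bound).** *If any policy sustains a map certificate of gap $\varepsilon$, then $\Gamma\le C\ell^6\varepsilon$.*

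*Proof.* Given $S,M,\rho$ as above, intersect the subsets from Lemmas A.2 and A.3. Both $q_1$ and $q_2$ are monotone. We obtain $S'\subseteq S$ with $|S'|\ge M/2$ and

$$W[\rho M\mathbf 1_{S'}]\le\rho M\sqrt{q_1(S')}+\big(\sigma^2\rho Mq_2(S')\big)^{1/3}\le C\ell\varepsilon.\tag{9}$$

For $B\subseteq E$, let $x^B$ equal $\rho_e|B|$ on $B$ and zero elsewhere. We partition $E$ into $N=O(\ell^2)$ pieces $B$, each with $W[x^B]\le C\ell\varepsilon$.

First apply (9) to a single edge of the largest rate $\rho_{\max}$. Taking $\mathcal A=\{\emptyset,P\}$ for a route $P$ through that edge gives $\rho_{\max}+(\sigma^2\rho_{\max})^{1/3}\le C\ell\varepsilon$.

The edges with $\rho_e\le\rho_{\max}/m^4$, if any, form one piece $B$. There $x^B_e\le\rho_{\max}/m^3$. Since $\log_2|\mathcal F_0|\le m$, formula (1) gives $W[x^B]\le\rho_{\max}+(\sigma^2\rho_{\max})^{1/3}$, as required.

Split the remaining edges into $O(\ell)$ classes, each with rates in some interval $[\rho,2\rho]$. In each class, apply (9) to the edges still unassigned, make $S'$ a piece, and repeat. Each step removes at least half of those edges, so each class yields $O(\ell)$ pieces. Each piece has $x^{S'}\le2\rho M\mathbf 1_{S'}$, which gives the required bound.

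Now set $r_e=1/(N|B|)$ for $e\in B$. This is a probability vector, and $(\rho_e/r_e)_e=N\sum_Bx^B$. Lemma A.4 gives $W(r)\le2N^{5/2}\cdot C\ell\varepsilon\le C\ell^6\varepsilon$. ∎

### A.4 Two routes suffice (E2)

From here on, $G$ is acyclic, $\mathcal F$ consists of all $s$–$g$ paths, and $\psi=\psi_1$. Discard isolated vertices, so that $|V|\le m+1$.

For each pair with $u'$ reachable from $u$, fix a path $\pi(u,u')$, empty if $u=u'$. For an edge $e=(a,b)$ on some $u$–$u'$ path, define the *detour vector*

$$\delta(u,e,u')=\mathbf 1_{\pi(u,a)}+\mathbf 1_e+\mathbf 1_{\pi(b,u')}-\mathbf 1_{\pi(u,u')}.$$

It is the difference of the indicators of two $u$–$u'$ paths, so it lies in $\{0,\pm1\}^E$.

**Lemma A.5 (detour decomposition).** *For every route $P$, the vector $\mathbf 1_P-\mathbf 1_{\pi(s,g)}$ is a sum of detour vectors arranged in at most $\ell$ groups. Within each group, the supports are disjoint unions of forks of a single pair of routes.*

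*Proof.* Split a nonempty subpath $P[u,u']$ at a middle edge $e=(a,b)$. Then

$$\mathbf 1_{P[u,u']}-\mathbf 1_{\pi(u,u')}=\delta(u,e,u')+\big(\mathbf 1_{P[u,a]}-\mathbf 1_{\pi(u,a)}\big)+\big(\mathbf 1_{P[b,u']}-\mathbf 1_{\pi(b,u')}\big).$$

Start from $P$ and recurse on the two brackets. Lengths halve, so there are at most $\ell$ levels. Each level is one group.

The subpaths at one level are disjoint. Replace each by $\pi(u,u')$ to obtain $Q$. Replace each by $\pi(u,a)\,e\,\pi(b,u')$ to obtain $Q'$. Both are routes, because $G$ is acyclic. The support of $\delta(u,e,u')$ is the union of the forks of $Q,Q'$ between $u$ and $u'$. ∎

**Theorem A.3 (E2).** *We have $c\,\ell^{-7}\Gamma_2\le\varepsilon^*\le C\Lambda^3\Gamma_2$. The upper bound is attained by an open-loop policy whose computation per round is polynomial in the size of the instance and the number of stored observations.*

*Proof. Upper bound.* Apply Lemma A.1 with $k=1$ to $\mathbf 1_{\pi(s,g)}$ and to all detour vectors. There are at most $4m^3$ such vectors. So with probability at least $1-\alpha$, each estimate $\hat\mu_v$ has error at most $C\Lambda^2\psi(\operatorname{supp}v)$.

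Use linear programming to find $\hat c\in\mathbb R_{\ge0}^E$ such that each $\langle v,\hat c\rangle$ is within that bound of $\hat\mu_v$. On the same event, the true cost vector is feasible. By Lemma A.5 and subadditivity, every route then satisfies

$$|\hat c(P)-c_t(P)|\le2C\Lambda^2\ell\,\Phi(r).$$

One shortest-path computation under $\hat c$ gives the route certificate.

*Choosing $r$.* Each term of $\psi(A)$ is convex in $r$. It is the $\ell_2$ norm of the nonnegative convex functions $\rho_e/r_e$, or the $\ell_{3/2}$ norm of the nonnegative convex functions $(\sigma^2\rho_e/r_e)^{1/3}$. Replace $\psi(A)$ in (3) by the larger of its two terms. This gives a convex function $\tilde\Phi$ with $\Phi/2\le\tilde\Phi\le\Phi$.

For given endpoints, the fork maximizing either term is a maximum-weight pair of internally disjoint paths, with weights $x_e^2$ or $\sqrt{x_e}$. In an acyclic graph, minimum-cost flow finds it. Forks placed in series are exactly the forks of some pair of routes. A longest-path computation over the best forks therefore evaluates the second maximum in (3). The first maximum is also a longest-path problem.

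Thus $\tilde\Phi$ and a subgradient are computable in polynomial time. The ellipsoid method minimizes it to within a constant factor over $\{r:r_e\ge1/(2m)\}$.

*Lower bound.* By Theorem A.2, it suffices to show $\Phi(r)\le C\ell\,W(r)$. Taking $\mathcal A=\{\emptyset,P\}$ gives $\psi(P)\le W(r)$.

Fix two routes and one of the two terms of $\psi$. Order its values on their forks as $a_1\ge a_2\ge\cdots$. For any $b$, use the words from F4 to select branches in the first $b$ forks. This gives a family of routes with $k=\log_2|\mathcal A|\ge b/8$, any two of which differ in at least $b/8$ of these forks.

For the drift term, (1) gives $W(r)\ge(b/8)^{1/2}(b/8)^{1/2}a_b$. For the noise term, it gives $W(r)\ge(b/8)^{1/3}(b/8)^{2/3}a_b$. In both cases $a_b\le8W(r)/b$. Summing over $b\le m$ and over both terms finishes the proof. ∎

**Remark A.2 (uniform sum-aware margins).** Remark A.9 of [1] asks for sum-aware margins valid over all routes of a general graph. Lemma A.5 supplies them for acyclic graphs. Give each edge one independent error satisfying A2, and let $F=\max_{P,Q}\sum_{A\text{ fork}}\sqrt{|A|}$.

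A union bound over the detour vectors shows that, with probability at least $1-\alpha$, every route has error at most $C\sigma\sqrt\Lambda\,(\ell F+\max_P\sqrt{|P|})$. For Gaussian errors, choosing the branch with the larger error in every fork gives expected error $\sigma F/\sqrt{2\pi}$. A longest route accounts for the other term. So this uniform margin is optimal up to logarithms.

### A.5 Route certificates (E3)

**Theorem A.4 (E3).** *If an open-loop policy sustains a route certificate of gap $\varepsilon$, then $\varepsilon\ge c\,\Gamma_2$. Gap $C\Lambda^3\Gamma_2$ is attainable.*

*Proof.* Attainability follows from Theorem A.3. For the lower bound, take Gaussian noise and fix $N\ge t_0$. Put

$$p_e=\frac1{2N}\sum_{t\le2N}\mathbb P(e_t=e),\qquad r_e=\frac{p_e+1/m}{2}.$$

Draw $T$ uniformly from $\{N+1,\dots,2N\}$. For every $h>0$, the expected number of observations of $e$ in rounds $T-h<t<T$ is at most $2p_eh\le4r_eh$.

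*Step 1: hiding one bit.* Let $A$ be a nonempty edge set, let $v\in\{\pm1\}^A$, and let $\omega$ be a fair sign. We construct perturbations $\zeta_e(t)$ on $A$, obeying the drift bounds, such that:

(a) $\omega\sum_{e\in A}v_e\zeta_e(T)\ge c\,\psi(A)$ with probability at least $15/16$;

(b) given $T$ and the schedule, the laws of the observations before $T$ under $\omega=\pm1$ have expected total variation distance at most $0.2$.

Suppose first that the noise term $H$ of $\psi(A)$ is the larger one. With $\gamma=1/5$, put

$$\beta_e=\frac{\gamma H\sqrt{x_e}}{\sum_{f\in A}\sqrt{x_f}},\qquad\zeta_e(t)=\omega v_e(\beta_e-\rho_e|T-t|)_+ .$$

Then (a) holds, since $\sum\beta_e=\gamma H$. The expected divergence between the two laws is at most

$$\sum_{e\in A}\frac{4r_e\beta_e}{\rho_e}\cdot\frac{2\beta_e^2}{\sigma^2}=8\gamma^3,$$

and Pinsker's inequality gives (b).

Otherwise the drift term $U$ is the larger one. Put $b_e=\min(1,20x_e/U)$ and $\gamma=1/40000$. Given $\omega$, draw independent signs $\xi_e$ with means $\omega b_e$. Let $\zeta_e(t)=\xi_ev_e(\gamma x_e-\rho_e|T-t|)_+$.

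Let $U_0$ and $U_1$ be the Euclidean norms of $x$ on $\{b_e<1\}$ and $\{b_e=1\}$. By Chebyshev's inequality, with probability at least $15/16$,

$$\omega\sum_ex_e\xi_e\ \ge\ U_1+\frac{20U_0^2}{U}-4U_0\ \ge\ U_1+U_0-\frac5{16}U\ \ge\ \frac U2 .$$

This gives (a). Let $O$ be the set of edges observed while perturbed before $T$, so that $\mathbb P(e\in O)\le4\gamma$. The two laws of the signs on $O$ have Hellinger affinity $\prod_O\sqrt{1-b_e^2}$. Their total variation distance is therefore at most $(\sum_Ob_e^2)^{1/2}$. Its expectation is at most $\sqrt{1600\gamma}=0.2$, which gives (b).

*Step 2: forks.* Fix routes $P\ne Q$. Give the edges outside $P\cup Q$ constant costs so large that any route using one has regret above $\Phi(r)$. Inside $P\cup Q$, choose large constant base costs with equal totals on the two branches of each fork. Perturb every fork independently as in Step 1, with $v=+1$ on one branch and $v=-1$ on the other.

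Read the branch used by $\hat P$ as a guess of that fork's bit, guessing arbitrarily if $\hat P$ leaves $P\cup Q$. The schedule is open-loop, so observations of other edges carry no information about that bit. By (b), the guess is wrong with probability at least $0.4$. Hence, with probability at least $0.3$, the guess is wrong and (a) holds. Call such a fork *lost*.

The regret $c_T(\hat P)-\mathrm{OPT}$ is at least $c\sum_{A\text{ lost}}\psi(A)$. The $\psi$-weighted fraction of lost forks has mean at least $0.3$. It is therefore at least $0.1$ with probability at least $2/9>\alpha$. A valid certificate has regret at most $\varepsilon$, so $\varepsilon\ge c\sum_A\psi(A)$.

*Step 3: one route.* Make all edges outside $P$ prohibitively expensive. Perturb $A=P$ as in Step 1, with $v\equiv1$. Guess $\omega=+1$ exactly when $\mathrm{LB}$ is at least the base cost of $P$.

With probability at least $0.3$ the guess is wrong and (a) holds. In that case $|\mathrm{LB}-\mathrm{OPT}|\ge c\,\psi(P)$. So $\varepsilon\ge c\,\psi(P)$.

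Steps 2 and 3 together give $\varepsilon\ge c\,\Phi(r)\ge c\,\Gamma_2$. ∎

Theorem A.2 assumes a map certificate, and Theorem A.4 assumes open-loop sensing. The next result shows that these assumptions cannot both be dropped.

**Proposition A.1 (closed-loop separation).** *Take $w$ parallel lanes from $s$ to $g$, each a series of $L$ pairs of parallel edges. Let $\sigma=0$ and let all drift rates equal $\rho$. Then $\Gamma_2\ge\rho wL^2$, but a closed-loop policy sustains a route certificate of gap $C\rho(\Lambda^4wL^{3/2}+L^2)$.*

*Proof.* For any $r$, some lane has total frequency at most $1/w$. Its $L$ pairs are the forks of two routes, and each such fork $A$ has $\psi(A)\ge\rho/r(A)$. By Cauchy–Schwarz, their sum is at least $\rho wL^2$.

For the policy, group the rounds in fours. Treat a pair $\{e,e'\}$ as one virtual edge whose cost in group $u$ is $\min(c_e(4u+1),c_{e'}(4u+2))$. This cost drifts by at most $4\rho$ per group, and the first two rounds of a group suffice to observe it.

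Run ECHO on the virtual graph, which has only $w$ routes. By Theorem A.1 with uniform $r$, this estimates the optimal cost of every lane to within $C\Lambda^4\rho wL^{3/2}$.

Divide time into epochs of $L$ groups. In each epoch, use the remaining rounds to observe every edge of the lane that looked cheapest at its start. During the next epoch, report the cheapest route in that lane according to these readings.

Over two epochs each edge moves by at most $8\rho L$. So the measured cost of this route is within $C\rho(\Lambda^4wL^{3/2}+L^2)$ of both its true cost and $\mathrm{OPT}$. Report the corresponding interval. ∎

With $w=\lceil\sqrt L\rceil$, the two gaps differ by a factor of $\sqrt L$, up to logarithms.
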